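# The Exact Price of Contextual Sparsity in Vanilla Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective Self-Attention (SSA) multiplies each query by a token-dependent inverse temperature. Its premise is that a vanilla head struggles to control how spiky an attention map is without changing what the query attends to. We determine this trade-off exactly. Suppose that $K$ tokens in dimension $d<K$ receive independent inverse temperatures with mean $\mu$ and variance $\sigma^2$. A vanilla head with unbounded weights tries to imitate them, and may rotate each query by an angle $\phi$ at no cost. For every isotropic embedding, its expected squared error is at least
$$\Big(\sigma\sqrt{1-d/K}-\mu\sqrt{d/K}\,\sin\phi\Big)_+^2 .$$
If all rotations are allowed, the bound with $\sin\phi=1$ holds for every embedding. Both bounds are valid at every finite size, and both are asymptotically attained by a single embedding for all temperature profiles at once. In particular, a vanilla head can choose freely between two temperatures of ratio two for at most $9d$ tokens, and the constant $9$ is sharp. Weight-shared SSA adds $d$ parameters and handles $d^2/4$ tokens without any rotation.

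## 1 Introduction

An attention head decides where a query looks and how sharply it looks. With combined weights $W=W_qW_k^\top$, a query token $e$ produces the attention map $\mathrm{softmax}(XW^\top e)$ over a context $X$. The direction of $W^\top e$ ranks the keys, and its length sets the spikiness of the map.

Zhang et al. [1] call these two roles *semantic similarity* and *contextual sparsity*, and propose SSA to separate them. They call $\|W^\top e\|$ the *specificity* of $e$. For two nearby tokens, they show that different specificities force $W$ to have a large norm.

With two tokens, large weights suffice. A vocabulary, however, has many more tokens than dimensions. This leads us to ask: *with no limit on the weights, how many temperatures can a vanilla head control, and how much semantic similarity must it give up to do so?* Counting the parameters of $W$ suggests that about $d^2$ temperatures should be possible. We show that the answer is linear in $d$ and find its constant. Our contributions are as follows.

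- **A lower bound for every embedding.** Theorem 1 proves the bounds in the abstract for deterministic embeddings. Proposition 1 gives a budget for unequal distributions: token $i$ uses up $\operatorname{Var}(\tau_i)/\mathbb E\tau_i^2$ of the $d$ dimensions.
- **An optimal embedding.** Theorem 2 shows that a whitened Gaussian embedding attains these bounds, even for temperatures chosen after the embedding. For isotropic embeddings, the rotation required for exact imitation is therefore governed by $\sin\phi=(\sigma/\mu)\sqrt{K/d-1}$.
- **A separation from SSA.** Theorem 3 shows that the weight-shared gate of [1] sets $d^2/4$ temperatures exactly while preserving every query direction.

## 2 Related Work

**Temperature in attention:** Position-dependent temperatures are used and analyzed for long contexts [2, 3]. The work [4] studies what a temperature cannot do for a single query. Our starting point is Lemma 1 and Proposition 1 of [1], which bound the weight norm for two tokens. Our obstruction concerns the whole vocabulary and persists at every norm.

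**Ellipsoid fitting:** Requiring $\|W^\top e_i\|=\tau_i$ amounts to passing a centered ellipsoid through the points $e_i/\tau_i$ [5]. For Gaussian points the threshold $d^2/4$ was recently proved [6, 7, 8]. Koehler and Sohn [8] also find the threshold and optimal error for independent subgaussian coordinates, in agreement with predictions of Maillard and Kunisky [9]. These results concern random points with nearly equal radii. Our lower bound treats arbitrary directions at finite size. We also constrain the angle between $W^\top e_i$ and $e_i$, which ellipsoid fitting does not see.

**Subset selection:** Ravichandran [10, Theorem 1.7] shows that every projection has *one* principal submatrix of a given size whose norm is at most the value for a random projection. Up to rounding, this implies our worst-case upper bound (6) with unrestricted angles. It does not apply to typical subsets, whose submatrices can have norm one. For random subsets, the factorization method of [11, 12] loses absolute constants. Our inequality (5) obtains Ravichandran's constant for the semidefinite value of a random subset.

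**Techniques:** Our lower bound uses the log-determinant barrier [13], and Lemma 1 is in the spirit of the barrier estimates of [14]. The form of the answer was suggested by the Wasserstein bounds of Montanari and Zhou [15] for projections of Gaussian data. The upper bound uses the leave-one-out method [16]. Like [8], it corrects an approximate fit to an exact one. The gate construction uses Baum's grouping of points on hyperplanes [17, 18]. Quadratic memory capacity of two-layer networks is known [19]; here the hidden layer must also serve as an invertible query projection.

## 3 Methodology: Imitating a Selective Head

Let $e_1,\dots,e_K\in\mathbb R^d$ be unit vectors, forming the rows of $\mathbf E$. Set
$$\gamma=\frac dK,\qquad \Sigma=\sum_i e_ie_i^\top,\qquad \Lambda=\gamma\|\Sigma\|\ge1 .$$
The embedding is *isotropic* if $\Lambda=1$, that is, if $\Sigma$ is a multiple of the identity. Matrix norms are operator norms unless marked otherwise.

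A selective head with weights $I_d$ and inverse temperatures $\tau\in(0,\infty)^K$ has queries $\tau_ie_i$. General invertible weights $W_0$ reduce to this case: replace $e_i$ by $W_0^\top e_i/\|W_0^\top e_i\|$ and $W$ by $W_0^{-1}W$, and measure errors relative to $\|W_0^\top e_i\|$.

**Definition 1 (Imitation error).** For $\phi\in[0,\pi]$, let $\mathcal C_i=\{z:\|z\|=\tau_i,\ \langle z,e_i\rangle\ge\tau_i\cos\phi\}$, and define
$$\mathrm{err}_\phi(\tau)=\min_{W\in\mathbb R^{d\times d}}\ \frac1K\sum_{i=1}^K\operatorname{dist}(W^\top e_i,\mathcal C_i)^2 .$$

• **The role of the angle.** At $\phi=0$ the head must reproduce the selective queries, which is a least-squares problem. At $\phi=\pi$ it only has to reproduce their specificities.

• **The meaning for attention maps.** Take $L$ independent standard Gaussian keys, and let $p_y$ be the attention map of a query $y$. As $L\to\infty$, the law of large numbers gives
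$$\frac{\|p_y\|_1}{L\|p_y\|_2^2}\to e^{-\|y\|^2},\qquad \mathrm{KL}(p_z\,\|\,p_y)\to\tfrac12\|y-z\|^2 .$$
The first quantity is the spikiness score of [1]. In this limit, $\mathrm{err}_\phi/2$ is the average divergence from maps that have the target spikiness and whose logits have correlation at least $\cos\phi$ with the target logits.

## 4 Theoretical Insights into the Trade-off

### 4.1 The cost of omitting query temperature

**Theorem 1.** *Fix an embedding with $K>d$. Let $\tau_1,\dots,\tau_K$ be i.i.d. in $[a,b]\subset(0,\infty)$, with mean $\mu$ and variance $\sigma^2$. Then*
$$\mathbb E\,\mathrm{err}_\pi\ \ge\ \big(\sigma\sqrt{1-\gamma}-\mu\sqrt\gamma\big)_+^2. \tag{1}$$
*For every $\phi\in[0,\pi/2]$,*
$$\mathbb E\,\mathrm{err}_\phi\ \ge\ \sup_{\xi>0}\left[\frac{(1-\gamma)\sigma^2}{1+\xi}-\frac{\gamma\mu^2}{\xi}+\frac{\gamma\mu^2\cos^2\phi}{\Lambda\xi+(\Lambda-1)\gamma}\right]. \tag{2}$$
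*In particular, an isotropic embedding obeys*
$$\mathbb E\,\mathrm{err}_\phi\ \ge\ \big(\sigma\sqrt{1-\gamma}-\mu\sqrt\gamma\,\sin\phi\big)_+^2. \tag{3}$$
*These bounds describe typical profiles, since $\operatorname{Var}(\mathrm{err}_\phi)\le10b^4/K$ for every $\phi$.*

The head $W=\mu I$ ignores the temperatures and has expected error $\sigma^2$. By (1), no vanilla head does substantially better once $K\gg d(1+\mu^2/\sigma^2)$.

**A monotonicity lemma.** The proof assigns weights to the tokens through a concave program. For $t\in(0,\infty)^K$, maximize
$$\log\det S+\sum_i t_i\log u_i,\qquad S=\sum_i(1-u_i)e_ie_i^\top,$$
over $u\in(0,\infty)^K$ with $S\succ0$. Positivity, determinants and inverses are taken on the span of the $e_i$.

The domain is nonempty and bounded. The objective has a negative definite Hessian and tends to $-\infty$ at the boundary. Hence there is a unique maximizer, and it depends smoothly on $t$. At this point put $G=S^{-1}$ and $g_i=e_i^\top Ge_i$. Stationarity and $\operatorname{tr}(GS)\le d$ give
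$$u_ig_i=t_i,\qquad \sum_i g_i\le d+\sum_i t_i. \tag{4}$$

**Lemma 1.** *With the other coordinates of $t$ fixed, $g_i/(1+t_i)$ is nonincreasing in $t_i$.*

*Proof.* Increase $t_i$ to $t_i'$, and mark the new quantities with primes. For $j\ne i$ the product $u_jg_j$ is unchanged, so $(g_j'-g_j)(u_j'-u_j)\le0$. Therefore
$$(g_i'-g_i)(u_i'-u_i)\ \ge\ \sum_j(g_j'-g_j)(u_j'-u_j)=\operatorname{tr}\big[(G'-G)(S-S')\big]=\sum_kJ(\lambda_k).$$
Here $J(\lambda)=\lambda+1/\lambda-2$, and the $\lambda_k$ are the eigenvalues of $G^{-1/2}G'G^{-1/2}$. The ratio $g_i'/g_i$ is a Rayleigh quotient of this matrix. As $J$ is convex and nonnegative,
$$\sum_kJ(\lambda_k)\ge J(g_i'/g_i)=(g_i'-g_i)(1/g_i-1/g_i').$$
Since $u_i+1/g_i=(1+t_i)/g_i$, the two displays give
$$(g_i'-g_i)\left(\frac{1+t_i'}{g_i'}-\frac{1+t_i}{g_i}\right)\ge0 .$$
This proves the claim when $g_i'>g_i$. When $g_i'\le g_i$, it follows from $t_i'>t_i$. ∎

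The lemma takes the place of the independence between tokens used in random matrix theory. It lets us average over one temperature at a time without knowing how the other tokens respond.

**Unequal distributions and anisotropic embeddings.** The next result allows the law of each temperature to depend on its token.

**Proposition 1.** *Fix any embedding, and let $\tau_1,\dots,\tau_K\in[a,b]$ be independent. If $\mathrm{err}_\pi=0$ almost surely, then*
$$\sum_{i=1}^K\frac{\operatorname{Var}(\tau_i)}{\mathbb E\tau_i^2}\le d .$$

For isotropic embeddings, (3) shows that exact imitation requires $K\sigma^2\le d(\sigma^2+\mu^2\sin^2\phi)$. At small angles, nearly the same condition holds without isotropy.

**Proposition 2.** *Fix any embedding and $\phi\le\pi/2$. Let the $\tau_i$ be i.i.d. with finite support. If $\mathrm{err}_\phi=0$ almost surely, then*
$$K\Big(\sigma-(1-\cos\phi)\sqrt{\mu^2+\sigma^2}\Big)_+^2\le d\,(\sigma^2+\mu^2\sin^2\phi).$$

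**A consequence for subset selection.** Let $P$ be any orthogonal projection of rank $\gamma K$ on $\mathbb R^K$. Put each index in a set $A$ independently with probability $p\le1-\gamma$. The proof of (1) also gives
$$\mathbb E\max_{Q\succeq0,\ Q_{ii}=1}\ \sum_{i,j\in A}P_{ij}Q_{ij}\ \le\ pK\Big(\sqrt{p(1-\gamma)}+\sqrt{\gamma(1-p)}\Big)^2. \tag{5}$$

### 4.2 The optimality of a whitened random embedding

Let $X\in\mathbb R^{K\times d}$ have independent rows $x_i\sim\mathcal N(0,I/d)$. Define
$$f_i=(\gamma X^\top X)^{-1/2}x_i,\qquad e_i=f_i/\|f_i\|.$$
For a vector $\tau$, write $\mu(\tau)$ and $\sigma(\tau)$ for the mean and standard deviation of its entries.

**Theorem 2.** *Let $d\to\infty$ with $d/K$ tending to a limit in $(0,1)$. Fix $0<a<b$, $\phi\in[0,\pi/2]$ and $\varepsilon>0$. Put*
$$D(\tau)=\sigma(\tau)\sqrt{1-\gamma}-\mu(\tau)\sqrt\gamma\,\sin\phi .$$
*With probability tending to one, $\Lambda=1+o(1)$ and the following hold uniformly over all $\tau\in[a,b]^K$:*

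1. *$\mathrm{err}_\phi(\tau)\le D(\tau)_+^2+o(1)$.*
2. *$\mathrm{err}_\phi(\tau)=0$ whenever $D(\tau)\le-\varepsilon$.*

The expression in brackets in (2) is continuous in $\Lambda$. Thus (3) is the optimal limiting error among embeddings with $\Lambda\to1$. Since $\mathrm{err}_\pi\le\mathrm{err}_{\pi/2}$, (1) is the optimal limiting error among all embeddings.

**Corollary 1 (Capacity).** *Fix $R>1$, and suppose that $\mathrm{err}_\phi(\tau)=0$ for every $\tau\in[1,R]^K$. Then*
$$K\le d\Big(\frac{R+1}{R-1}\Big)^2. \tag{6}$$
*If $\phi\le\pi/2$, then also*
$$K\le d\left[1+\frac{4R}{(R-1)^2}\Big(1-\frac{\cos^2\phi}{\Lambda}\Big)\right]. \tag{7}$$
*Conversely, for each $\phi\in(0,\pi/2]$ there are embeddings with this property for which $\Lambda\to1$ and $K/d\to1+4R\sin^2\phi/(R-1)^2$.*

*Proof.* We may assume $K>d$. Let $\tau_i=R$ with probability $1/(R+1)$, and $\tau_i=1$ otherwise. Then $\sigma^2/\mu^2=(R-1)^2/(4R)$, and (1) gives (6). For (7), multiply the bracket in (2) by $\xi$ and let $\xi\to\infty$.

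Every profile in $[1,R]^K$ satisfies $\sigma^2\le(R-\mu)(\mu-1)\le\mu^2(R-1)^2/(4R)$. So part 2 of Theorem 2 applies whenever the limit of $K/d$ lies strictly between $1$ and the claimed value. ∎

### 4.3 The benefit of the weight-shared gate

The weight-shared, token-aware temperature of [1] is $\tanh(v^\top\mathrm{GeLU}(W_q^\top e))$. Its only new parameter is $v\in\mathbb R^d$.

**Theorem 3.** *Let $d\ge2$ and $K\le d^2/4$, and suppose that any $d$ or fewer of the $e_i$ are linearly independent. For every $\tau\in(0,\infty)^K$ there are $W_q,W_k\in\mathbb R^{d\times d}$ and $v\in\mathbb R^d$ such that*
$$\tanh\big(v^\top\mathrm{GeLU}(W_q^\top e_i)\big)\,W_kW_q^\top e_i=\tau_ie_i\qquad\text{for all } i .$$

**Comparison to vanilla attention.** A vanilla head depends only on $W_qW_k^\top$, so the $d^2$ degrees of freedom in the factorization have no effect. The shared gate uses them to store temperatures.

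For example, take $d=768$ and temperatures in $[1,2]$. A vanilla head controls at most $6{,}912$ tokens. With an isotropic embedding and rotations of at most $10^\circ$, it controls at most $953$. The selective head controls $147{,}456$ tokens with no rotation.

## 5 Conclusions, Limitations, and Future Directions

We have found the exact rate at which a vanilla head trades semantic similarity for contextual sparsity. Even when it gives up semantic similarity entirely, no embedding lets it control more than linearly many temperatures over a fixed range.

**Future research.** We do not know whether (3) holds without isotropy at intermediate angles. Inequality (2) and Proposition 2 are our bounds for that case. It would also be useful to find the corresponding formula when queries are normalized.

**Limitations.** The results concern one head whose inputs are fixed before the temperatures are chosen. Earlier layers, or embeddings trained on the target, can encode temperatures themselves. The query norm determines spikiness for Gaussian keys, but is only a proxy for general contexts. Our constructions use full-width heads, and Theorem 3 uses large weights. We make no claim about training and report no experiments.

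## Appendix A: Proofs

### A.1 Proof of Theorem 1

We use the program of Section 4.1 with $t_i=\xi\tau_i/\mu$, where $\xi>0$.

**Step 1: a deterministic bound.** Fix $W$, points $z_i\in\mathcal C_i$ and $\beta\ge0$. Put $y_i=W^\top e_i$. Then
$$\|y_i-z_i\|^2=\Big[(1-u_i)\|y_i\|^2-2\beta u_i\langle y_i,e_i\rangle\Big]+\Big[u_i\|y_i\|^2-2\langle y_i,z_i-\beta u_ie_i\rangle\Big]+\tau_i^2 .$$
The second bracket is at least
$$-\frac{\|z_i-\beta u_ie_i\|^2}{u_i}\ \ge\ -\frac{\tau_i^2}{u_i}+2\beta\tau_i\cos\phi-\beta^2u_i .$$
The first brackets sum to $\operatorname{tr}(W^\top SW)-2\beta\operatorname{tr}(W^\top(\Sigma-S))$. By completing the square, this is at least
$$-\beta^2\operatorname{tr}\big[(\Sigma-S)G(\Sigma-S)\big]=-\beta^2\Big(\operatorname{tr}(G\Sigma^2)-K-\sum_iu_i\Big).$$
Also $\operatorname{tr}(G\Sigma^2)\le\|\Sigma\|\sum_ig_i$. Adding these estimates gives
$$K\,\mathrm{err}_\phi\ \ge\ \sum_i\tau_i^2\Big(1-\frac1{u_i}\Big)+2\beta\cos\phi\sum_i\tau_i-\beta^2\Big(\frac\Lambda\gamma\sum_ig_i-K\Big). \tag{8}$$

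**Step 2: averaging one temperature.** Condition on all temperatures except $\tau_i$. Consider the probability measure with density proportional to $1+t_i$ with respect to the law of $\tau_i$. By Lemma 1, $g_i/(1+t_i)$ is nonincreasing in $\tau_i$, so the two have nonpositive covariance under this measure. After removing the conditioning, this reads
$$\mathbb E[\tau_ig_i]\le\frac{\mathbb E[\tau_i(1+t_i)]}{\mathbb E[1+t_i]}\,\mathbb Eg_i .$$
All these variables are bounded, by (4). Since $\tau_i^2/u_i=(\mu/\xi)\tau_ig_i$, we obtain
$$\mathbb E\,\frac{\tau_i^2}{u_i}\le\Big(\frac{\mu^2}{\xi}+\frac{\sigma^2}{1+\xi}\Big)\mathbb Eg_i . \tag{9}$$

**Step 3: optimization.** By (4), $\sum_i\mathbb Eg_i\le K(\gamma+\xi)$. Inserting this and (9) into (8) yields
$$\mathbb E\,\mathrm{err}_\phi\ge\frac{(1-\gamma)\sigma^2}{1+\xi}-\frac{\gamma\mu^2}{\xi}+2\beta\mu\cos\phi-\beta^2\Big(\Lambda-1+\frac{\Lambda\xi}\gamma\Big).$$
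For $\phi\le\pi/2$, maximizing over $\beta\ge0$ gives (2). For $r>s\ge0$ we have
$$\sup_{\xi>0}\Big(\frac{r^2}{1+\xi}-\frac{s^2}\xi\Big)=(r-s)^2,$$
approached as $\xi\to s/(r-s)$. Taking $\beta=0$ now gives (1), and taking $\Lambda=1$ in (2) gives (3).

**Step 4: the variance.** Let $\delta_i=\operatorname{dist}(W^\top e_i,\mathcal C_i)$ at an optimal $W$. Comparison with $W=0$ shows that $\sum_i\delta_i^2\le Kb^2$. Resampling $\tau_i$ increases $K\,\mathrm{err}_\phi$ by at most $2b\delta_i+b^2$, since we can keep the same $W$. The Efron–Stein inequality gives
$$\operatorname{Var}(K\,\mathrm{err}_\phi)\le\mathbb E\sum_i(2b\delta_i+b^2)^2\le10b^4K. \qquad∎$$

**Proof of (5).** With $\beta=0$, Steps 1–3 apply to any nonzero $e_i$ and to $W$ with any number of columns. By continuity we may assume that $P$ has a positive diagonal, and we may allow $a=0$. Take $\mathbf E$ with column space $\operatorname{range}P$, and take $\tau_i=\mathbf 1_{i\in A}$. For $Z\in\mathbb R^{K\times K}$ with row norms $\tau_i$,
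$$\min_W\|\mathbf EW-Z\|_F^2=|A|-\operatorname{tr}(Z^\top PZ).$$
Now (1), with $\mu=p$ and $\sigma^2=p(1-p)$, rearranges to (5). ∎

### A.2 Proofs of Propositions 1 and 2

**Proposition 1.** Let $\mu_i$ and $\sigma_i^2$ be the means and variances. Given $\lambda>0$, choose $\xi_i>0$ with $\mu_i^2/\xi_i+\sigma_i^2/(1+\xi_i)=\lambda$, and set $t_i=\xi_i\tau_i/\mu_i$.

Step 2 above uses only independence, so $\mathbb E[\tau_i^2/u_i]\le\lambda\,\mathbb Eg_i$. From (4), and from (8) with $\beta=0$, we get $\sum_i\mathbb E\tau_i^2\le\lambda(d+\sum_i\xi_i)$. Since $\lambda\xi_i=\mathbb E\tau_i^2-\sigma_i^2/(1+\xi_i)$, this says
$$\sum_i\frac{\sigma_i^2}{\lambda(1+\xi_i)}\le d .$$
As $\lambda\to0$, we have $\xi_i\to\infty$ and $\lambda(1+\xi_i)\to\mathbb E\tau_i^2$. ∎

**Proposition 2.** Assume $\sigma>0$. Choose an exact solution $W$ for each profile. Put $Y=\mathbf EW$ and $p_i=\langle W^\top e_i,e_i\rangle$. The variables $1$ and $\chi_i=(\tau_i-\mu)/\sigma$ are orthonormal, so Bessel's inequality gives
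$$K(\mu^2+\sigma^2)=\mathbb E\|Y\|_F^2\ge\|\mathbb EY\|_F^2+\sum_i\|\mathbb E[\chi_iY]\|_F^2 .$$
We have $\tau_i\cos\phi\le p_i\le\tau_i$. Hence the first term on the right is at least $K\mu^2\cos^2\phi$, and
$$\mathbb E[\chi_ip_i]\ge m:=\sigma-(1-\cos\phi)\sqrt{\mu^2+\sigma^2}.$$
Let $P$ project onto the column space of $\mathbf E$. If $Z=PZ$, then row $i$ of $Z$ has squared norm at most $P_{ii}\|Z\|_F^2$. The sum on the right is therefore at least $m_+^2\sum_i1/P_{ii}\ge m_+^2K^2/d$. Rearranging proves the claim. ∎

### A.3 Proof of Theorem 2

Put $A=X^\top X$ and $\delta=\sqrt{\log d/d}$, and let $F$ have rows $f_i$. Positive constants $c,C$ may change from line to line, but depend neither on $d$ nor on the profile. We use four standard facts.

- **(F1)** With probability $1-Ce^{-cd}$, we have $cI\preceq A\preceq CI$ [20].
- **(F2)** If $B$ is independent of $x_i$, then $|x_i^\top Bx_i-\operatorname{tr}B/d|\le C\|B\|\delta$ with probability at least $1-d^{-10}$ [21].
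- **(F3)** Let $T$ be a closed subset of the unit sphere of $\mathbb R^K$, and let $\omega=\mathbb E\max_{z\in T}\langle\zeta,z\rangle$ for standard Gaussian $\zeta$. If $\omega<k/\sqrt{k+1}$, a uniformly random subspace of codimension $k$ meets $T$ with probability at most $3.5\exp(-(k/\sqrt{k+1}-\omega)^2/18)$ [22].
- **(F4)** The matrix $\sqrt\gamma F$ is uniform among matrices with orthonormal columns. Hence a function of $F$ that is $C$-Lipschitz in Frobenius norm deviates from its mean, or its median, by more than $t$ with probability at most $Ce^{-cKt^2}$ [23].

Since $\|f_i\|\le\gamma^{-1/2}$, (F4) applies to $\langle f_i,f_j\rangle$. With probability $1-o(1)$,
$$\max_{i,j}\big|\langle f_i,f_j\rangle-\mathbf 1_{i=j}\big|\le C\delta. \tag{10}$$
Together with $\sum_if_if_i^\top=I/\gamma$, this gives $\Lambda=1+o(1)$.

Fix $\phi_0<\pi/2$. Let $\mathcal P$ be the set of $s\in[a,b]^K$ for which there is an angle $\theta(s)\in[0,\phi_0]$ with
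$$\sin\theta(s)=\frac{\sigma(s)}{\mu(s)}\sqrt{\frac{1-\gamma}\gamma}.$$
Define the residuals
$$\rho_i=\big|\|W^\top f_i\|-s_i\big|+\big|\langle W^\top f_i,f_i\rangle-s_i\cos\theta(s)\big| .$$

**Lemma 2 (One profile).** *For each $s\in\mathcal P$, with probability $1-o(1)$ uniformly in $s$, some $W$ with $\|W\|\le C_0$ has $\max_i\rho_i\le C\delta$.*

*Proof.* Rescale so that $\mu(s)=1-\gamma$. Then $\sigma(s)^2=\gamma(1-\gamma)\sin^2\theta$, where $\theta=\theta(s)$. Put $w_i=1/s_i-1$ and
$$\Psi(g)=\frac1K\sum_i\frac1{1+w_ig}.$$
This function is convex on the interval where all denominators are positive. Its second derivative is bounded in a fixed neighborhood of $1$, and
$$\Psi(1)=1-\gamma,\qquad \Psi'(1)=-\frac1K\sum_i(s_i-s_i^2)=-\gamma(1-\gamma)\cos^2\theta\le-c. \tag{11}$$
Let $S=\sum_iw_ix_ix_i^\top$ and $S_i=S-w_ix_ix_i^\top$.

*Positivity.* By (11), we can choose a constant $\lambda$ slightly above $1$, and then a small constant $\eta>0$, such that the numbers $m_i=1+\lambda(w_i-\eta)$ satisfy
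$$m_i\ge c,\qquad \sum_i1/m_i\le K-d-cK.$$
Let $T$ be the set of unit vectors with $\sum_i(w_i-\eta)z_i^2\le0$. On $T$ we have $\sum_im_iz_i^2\le1$, so Cauchy–Schwarz gives $\omega^2\le\sum_i1/m_i$. By (F3), the column space of $X$ misses $T$ with probability $1-Ce^{-cd}$. On this event $S\succeq\eta A$.

Replacing one $w_i$ by zero changes $\sum_i1/m_i$ by $O(1)$, so the same argument applies to each $S_i$. By (F1), we may assume that $S$ and all the $S_i$ lie between $cI$ and $CI$.

*Leaving one token out.* Put $g=\operatorname{tr}(S^{-1})/d$ and $h=g^2+\operatorname{tr}(S^{-1}AS^{-1})/d$. Both lie in $[c,C]$. The Sherman–Morrison formula gives
$$S^{-1}x_i=\frac{S_i^{-1}x_i}{1+w_ix_i^\top S_i^{-1}x_i}.$$
The denominator equals $x_i^\top S_i^{-1}x_i/x_i^\top S^{-1}x_i$, so it also lies in $[c,C]$.

Apply (F2) to $S_i^{-1}$ and to $S_i^{-1}(A-x_ix_i^\top)S_i^{-1}$. Removing one token changes the normalized traces by $O(1/d)$. Hence, for all $i$,
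$$x_i^\top S^{-1}x_i=\frac g{1+w_ig}+O(\delta),\qquad x_i^\top S^{-1}AS^{-1}x_i=\frac h{(1+w_ig)^2}+O(\delta).$$
Multiply each equation by $w_i$ and sum. The left sides become $d$ and $\operatorname{tr}(S^{-1}A)=\sum_ix_i^\top S^{-1}x_i$. Therefore
$$\Psi(g)=1-\gamma+O(\delta),\qquad -h\Psi'(g)=g\Psi(g)+O(\delta).$$
The second relation shows that $\Psi'(g)\le-c$. By (11) and convexity, $\Psi'\le-c$ between $g$ and $1$. It follows that $g=1+O(\delta)$, and then that $h=1/(\gamma\cos^2\theta)+O(\delta)$.

*The head.* Take
$$W=\cos\theta\,\Big(\sum_iw_if_if_i^\top\Big)^{-1}=\gamma\cos\theta\,A^{1/2}S^{-1}A^{1/2}.$$
Its norm is bounded, and
$$\langle W^\top f_i,f_i\rangle=\cos\theta\;x_i^\top S^{-1}x_i=s_i\cos\theta+O(\delta),$$
$$\|W^\top f_i\|^2=\gamma\cos^2\theta\;x_i^\top S^{-1}AS^{-1}x_i=s_i^2+O(\delta). \qquad∎$$

**Lemma 3 (Correction).** *With probability $1-o(1)$, every $r\in\mathbb R^K$ admits a symmetric $\Delta$ with $e_i^\top\Delta e_i=r_i$ for all $i$ and $\|\Delta\|\le C\|r\|_\infty\log d$.*

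*Proof.* Let $\hat x_i=x_i/\|x_i\|$. By (F1), $e_i$ equals $A^{-1/2}\hat x_i$ times a scalar in $[c,C]$. It therefore suffices to prove the claim for the $\hat x_i$.

Let $H_{ij}=\langle\hat x_i,\hat x_j\rangle^2$, and write $H=(1-1/d)I+\mathbf 1\mathbf 1^\top/d+N$. The matrix $N$ has zero diagonal and off-diagonal entries $k(\hat x_i,\hat x_j)$, where $k(x,y)=\langle x,y\rangle^2-1/d$. For $y$ uniform on the sphere,
$$\mathbb E_y\,k(x,y)k(y,z)=\frac{2k(x,z)}{d(d+2)},\qquad \mathbb E_y\,k(x,y)^4\le Cd^{-4}.$$
In $\mathbb E\operatorname{tr}N^4$, each term with four distinct indices is thus $O(d^{-6})$. Each of the other $O(K^3)$ terms is $O(d^{-4})$. So $\mathbb E\operatorname{tr}N^4=O(1/d)$, and $H\succeq I/2$ with probability $1-o(1)$. With probability $1-o(1)$ we also have $H_{ij}\le C\delta^2$ for all $i\ne j$, and $\|\sum_i\hat x_i\hat x_i^\top\|\le C$.

Put $\alpha=H^{-1}r$. Then $\|\alpha\|_1\le2K\|r\|_\infty$, and
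$$|\alpha_i|\le|r_i|+C\delta^2\|\alpha\|_1\le C\|r\|_\infty\log d .$$
Take $\Delta=\sum_i\alpha_i\hat x_i\hat x_i^\top$. ∎

**Lemma 4 (All profiles).** *With probability $1-o(1)$, every $s\in\mathcal P$ admits a $W$ such that, for all $i$, $\|W^\top e_i\|=s_i$ and the angle between $W^\top e_i$ and $e_i$ is $\theta(s)+o(1)$. The error is uniform in $s$ and $i$.*

*Proof. Uniformity.* Let $\mathcal R(F,s)=\min_{\|W\|\le C_0}\|\rho\|_2$. It is $C$-Lipschitz in $F$, and Lemma 2 bounds its median by $C\sqrt{\log d}$.

The set $\mathcal P$ has a $1/d$-net in the sup norm with at most $(Cd)^K$ points. Apply (F4) with $t$ a large multiple of $\sqrt{\log d}$, and take a union bound over the net. As $\cos\theta(s)$ is Lipschitz on $\mathcal P$ in the sup norm, we obtain $\mathcal R(F,s)\le C\sqrt{\log d}$ for every $s\in\mathcal P$. By (10), the same bound holds with $e_i$ in place of $f_i$ in the residuals. We make this replacement from now on.

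*Removing large residuals.* Fix $s$ and a corresponding $W$. The set $B=\{i:\rho_i>d^{-1/6}\}$ has at most $Cd^{1/3}\log d$ elements. For $i\in B$, choose $z_i$ of length $s_i$ at angle $\theta(s)$ from $e_i$. Put
$$W_1=W+\sum_{i\in B}e_i(z_i-W^\top e_i)^\top .$$
By (10), $W_1^\top e_j$ is within $C|B|\delta$ of $z_j$ if $j\in B$, and within $C|B|\delta$ of $W^\top e_j$ otherwise. For large $d$, all residuals of $W_1$ are therefore at most $d^{-1/7}$.

*Exact lengths.* Put $\eta=d^{-1/8}$. Apply the preceding construction to $\tilde s_i=(s_i^2-\eta)^{1/2}$, after enlarging $\mathcal P$ by a fixed decrease of $a$ and increase of $\phi_0$. By Lemma 3, there is $\Delta$ with
$$e_i^\top\Delta e_i=\tilde s_i^2-\|W_1^\top e_i\|^2,\qquad\|\Delta\|\le Cd^{-1/7}\log d\le\eta .$$
The matrix $M=W_1W_1^\top+\eta I+\Delta$ is positive semidefinite and satisfies $e_i^\top Me_i=s_i^2$.

Write $W_1=(W_1W_1^\top)^{1/2}O$ with $O$ orthogonal, and take $W_2=M^{1/2}O$. Its query lengths are exactly $s_i$. The inequality $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}$ for positive semidefinite matrices gives $\|W_2-W_1\|\le\sqrt{2\eta}$. Its angles are therefore $\theta(\tilde s)+o(1)=\theta(s)+o(1)$. ∎

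**Completing the proof.** If $D(\tau)\le-\varepsilon$, then $\sin\theta(\tau)\le\sin\phi-\varepsilon/b$. Lemma 4 gives part 2.

For part 1, note that $\sqrt{\mathrm{err}_\phi}$ and $D$ are $b$-Lipschitz in $\phi$. We may therefore assume $0<\phi<\pi/2$. Write $D,\mu,\sigma$ for their values at $\tau$. If $D\le0$, apply Lemma 4 to $s=\tau$. If $D>0$, apply it to
$$s_i=\mu+\frac{D\sqrt\gamma}{\sin\phi}+\Big(1-\frac{D\sqrt{1-\gamma}}\sigma\Big)(\tau_i-\mu).$$
This profile has entries in $[a,\,b+b/\sin\phi]$ and satisfies $\theta(s)=\phi$. Subtract $D\sqrt\gamma\cot\phi\cdot I$ from the resulting $W$.

In the plane spanned by $e_i$ and $W^\top e_i$, take $e_i$ as the first axis. The new query differs from the point $\tau_i(\cos\phi,\sin\phi)\in\mathcal C_i$ by
$$(0,\,D\sqrt\gamma)-D\sqrt{1-\gamma}\;\frac{\tau_i-\mu}\sigma\,(\cos\phi,\sin\phi)+o(1).$$
The mean square of this vector over $i$ is $D^2\gamma+D^2(1-\gamma)+o(1)=D^2+o(1)$. ∎

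### A.4 Proof of Theorem 3

Recall that $\mathrm{GeLU}(z)=z\Phi(z)$, where $\Phi$ is the normal distribution function. Put
$$\psi(z)=\mathrm{GeLU}(2z)-2\,\mathrm{GeLU}(z)=2z\big(\Phi(2z)-\Phi(z)\big).$$
Then $\psi(0)=0$, $\psi(1)>0$, and $\psi(z)\to0$ as $|z|\to\infty$. Choose $\kappa>\max_i\tau_i$ and put $\ell_i=\operatorname{artanh}(\tau_i/\kappa)>0$. Choose $V$ with $V\psi(1)>\max_i\ell_i$.

Split the tokens into $m=\lfloor d/2\rfloor$ groups of size at most $\lceil d/2\rceil$. The orthogonal complement of each group has dimension at least $m$, and no other token lies in the span of that group. By avoiding finitely many proper subspaces, we can choose linearly independent $n_1,\dots,n_m$ such that $n_j$ is orthogonal to exactly the tokens of group $j$. Complete them to a basis with $p_1,\dots,p_{d-m}$.

For $y\in[0,1]^K$, choose $h_j(y)$ linear in $y$ with $\langle h_j(y),e_i\rangle=y_i$ on group $j$. Put $q_j=Nn_j+h_j(y)$, where $N$ is large. For each $j\le m$, give $W_q$ the columns $q_j$ and $2q_j+p_j/N$, with corresponding entries $-2V$ and $V$ in $v$. If $d$ is odd, add the column $p_{m+1}$ with entry $0$.

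Column operations turn $W_q$ into the matrix with columns $n_j+h_j(y)/N$ and $p_j$. So for large $N$ it is invertible for every $y$. Since GeLU is Lipschitz,
$$v^\top\mathrm{GeLU}(W_q^\top e_i)-\ell_i\ \longrightarrow\ V\psi(y_i)-\ell_i\qquad(N\to\infty),$$
uniformly in $y$. For large $N$, the left side is negative on the face $y_i=0$ and positive on the face $y_i=1$. The Poincaré–Miranda theorem states that continuous functions on a cube with these boundary signs have a common zero. At that zero, the gate of token $i$ equals $\tau_i/\kappa$. Taking $W_k=\kappa W_q^{-\top}$ completes the proof. ∎
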